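\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\step}[1]{\medskip\noindent{\it #1}\ }

\begin{document}
\sloppy

\title{On the Stability Region of an Adaptive Polling System with Limited Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the three-queue polling system of Chernova, Foss and Kim with limited service, in which the server skips queue 2 for one cycle after finding it empty. The known conditions for stability and for instability leave a gap when the service limit at that queue exceeds one. For arbitrary limits, we define a load $\rho$ through saturated versions of the system. Assuming finite means and unbounded, spread-out interarrival times, we prove that the system is stable if $\rho<1$ and unstable if $\rho>1$. It is also unstable if $\rho=1$, provided that second moments are finite and the interarrival times at queues 1 and 3 can be arbitrarily short. We then obtain a better sufficient condition in terms of means, which disproves the conjecture that every point of the gap carries an unstable system. Finally, we show that every point of the gap carries a stable system, and that on an open part of the gap even the complete moment sequences do not determine stability.
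\end{abstract}

\section{Introduction}\label{s1}

In a cyclic polling system, one server attends several queues in a fixed order and needs time to move between them. If the route does not depend on the state, the stability region under limited service involves only first moments; see Georgiadis and Szpankowski (1992); Fricker and Jaibi (1994). Results of this kind are now often derived from fluid limits, following Rybko and Stolyar (1992); Dai (1995); Dai and Meyn (1995). Less is known when the route reacts to what the server observes.

Vishnevsky and Semenova (2008) considered saving time by skipping, for one cycle, a queue that has just been found empty. Chernova, Foss and Kim (2012), cited below as CFK, analysed a model with three queues in which this rule applies to queue 2. They found the stability region for gated and exhaustive service, and for limited service when the limit $l_2$ at queue 2 equals one. For $l_2>1$ they obtained a sufficient condition and a necessary condition, with a gap between them.

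CFK made two conjectures. The first is that every set of parameters in the gap is shared by a stable system and an unstable one, so that neither condition can be improved using means alone. The second, supported by simulation, is that no finite number of moments determines stability. Chernova, Foss and Kim (2013) proved a statement of the second kind for a different model, with two queues, Poisson inputs and an adaptive service limit. As far as we know, the bounds of CFK remain the best available for the three-queue model.

We work under the assumptions of CFK, namely finite means and unbounded, spread-out interarrival times. We identify a load $\rho$ such that the system is stable for $\rho<1$ and unstable for $\rho>1$. If second moments are finite and queues 1 and 3 admit arbitrarily short interarrival times, then $\rho<1$ is necessary and sufficient. The load is expressed through stationary characteristics of at most two systems with fewer queues. We give the criterion in closed form only in a special case.

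The criterion settles both conjectures. The first is false: we prove an explicit sufficient condition, in terms of means only, that covers an open part of the gap. However, each point of the gap does carry a stable system. The second conjecture is true in a stronger form. On another open part of the gap, we construct a stable and an unstable system whose driving sequences have the same finite moments of all orders.

The use of saturated, or induced, chains goes back to Malyshev and Menshikov; see Fayolle et al.\ (1995). Related criteria appear in Borst et al.\ (2008) for monotone systems, in Foss et al.\ (2012) for chains with an autonomous component, and in Ozawa (2012) for skip-free walks with a background process. Chernova et al.\ (2013) also saturate a queue. Here we have no monotonicity to rely on, and the inputs are general renewal processes. Most of the work goes into the critical case $\rho=1$ and into the small-set property, which is delicate because the adaptive rule can lock the phase of the server to the arrivals at queue 2.

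Section \ref{s2} describes the model and states the results. Section \ref{s3} treats saturated systems and their fluid limits, and Section \ref{s4} proves the criterion. Section \ref{s5} deals with the two conjectures and contains examples. The small-set property is proved in Section \ref{s6}.

\section{Model description and main results}\label{s2}

Queue $k=1,2,3$ has interarrival times $\tau_k(n)$ and service times $\sigma_k(n)$, $n\ge1$. On a visit to queue $k$, the server serves customers in order of arrival until it has served $l_k\ge1$ of them or the queue is empty. A customer who arrives at the very moment when the server inspects a queue counts as present.

The server normally follows the \emph{standard} cycle $1\to2\to3\to1$. If it finds queue 2 empty, it completes the current cycle, makes one \emph{reduced} cycle $1\to3\to1$, and then resumes standard cycles. The switch-over times along $1\to2$, $2\to3$, $3\to1$ and $1\to3$ are $\xi_1(n),\dots,\xi_4(n)$, respectively. We omit $n$ for a generic member of a sequence.

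\medskip\noindent{\bf Stochastic Assumptions:}
The following hold throughout. The ten sequences are independent, and each is i.i.d.\ with a finite mean. Each $\tau_k$ is strictly positive and has unbounded support. It is also spread out, that is, some convolution power of its law has an absolutely continuous component. Put
\[
\lambda_k=1/\E\tau_k,\qquad \mu_k=1/\E\sigma_k<\infty,\qquad \beta_k=\lambda_k/\mu_k,\qquad \rho_0=\beta_1+\beta_2+\beta_3 .
\]
The mean switch-over times $\zeta=\E(\xi_1+\xi_2+\xi_3)$ and $\zeta^*=\E(\xi_3+\xi_4)$ of the two cycles satisfy $\zeta>\zeta^*$. We also write
\[
a_k=\frac{\lambda_k}{l_k},\qquad s_k=\frac{l_k}{\mu_k},\qquad
\bar\zeta=\frac{\zeta+\zeta^*}2,\qquad \delta=\frac{\zeta-\zeta^*}2 ,
\]
so that $\beta_k=a_ks_k$ and $\zeta=\bar\zeta+\delta$. We fix $i$ and $j$ with
\[
\{i,j\}=\{1,3\},\qquad a_i\ge a_j .
\]

\noindent{\bf Representing Markov process:}
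Let $X(t)$ consist of the queue lengths $Q_k(t)$, the residual interarrival times $R_k(t)$ and the state of the server. The latter comprises its position, its residual service or switch-over time, the number of services in the current visit, and whether a skip is pending. The system is \emph{stable} if $X$ is positive Harris recurrent in the usual sense, which includes recurrence from every initial state. Otherwise it is \emph{unstable}.

\medskip
Consider the inequalities
\begin{align}
\rho_2:=\rho_0+a_2\zeta&<1,\label{q2}\\
\rho_0+a_i\bar\zeta+\delta\min(a_i,\lambda_2)&<1,\label{suff}\\
\rho_0+a_i\bar\zeta+\delta a_2&<1.\label{nec}
\end{align}
By Theorems 1 and 2 of CFK, \eqref{q2} and \eqref{suff} together are sufficient for stability, while \eqref{q2} and \eqref{nec} are necessary. The \emph{gap} is the set of limits and means for which \eqref{q2} and \eqref{nec} hold and \eqref{suff} fails.

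For $S\subset\{1,3\}$, the \emph{$S$-system} is obtained by giving each queue in $S$ an infinite supply of customers. The $\emptyset$-system is the original one. Let $v(S)$ be the long-run number, per unit time, of visits that find queue 2 non-empty in the $S$-system. We regard $v(S)$ as defined if this limit exists a.s.\ and is a constant independent of the initial state.

Call queue $k$ \emph{heavy} if $a_k>a_2$, and let $H\subset\{1,3\}$ be the set of heavy queues. For $k\in H$, put $S_k=\{m:a_m\ge a_k\}$ and
\begin{equation}\label{rhok}
\rho_k=\sum_{m=1}^3s_m\min(a_m,a_k)+a_k\bar\zeta+\delta\,v(S_k).
\end{equation}
In particular, $\rho_i=\rho_0+a_i\bar\zeta+\delta v(S_i)$, which may be compared with \eqref{suff} and \eqref{nec}. Take the list $\rho_2,\rho_j,\rho_i$, omitting $\rho_j$ or $\rho_i$ if the corresponding queue is not heavy. The \emph{load} $\rho$ is the first member of the list that is at least 1, or the last member if all are less than 1.

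\begin{theorem}\label{t1}
Each member of the list is defined whenever all earlier members are less than 1, so $\rho$ is always defined. The polling system is stable if $\rho<1$.
\end{theorem}

\begin{theorem}\label{t2}
The polling system is unstable if $\rho>1$. It is also unstable if $\rho=1$ and
\begin{equation}\label{extra}
\begin{gathered}
\text{all $\tau_k$, $\sigma_k$, $\xi_k$ have finite second moments, and}\\
\Prob(\tau_k<\varepsilon)>0\ \text{ for $k=1,3$ and every $\varepsilon>0$.}
\end{gathered}
\end{equation}
\end{theorem}

\begin{corollary}\label{c1}
Under \eqref{extra}, for any limits $l_1,l_2,l_3$, the polling system is stable if and only if $\rho<1$.
\end{corollary}

The next two theorems concern what can be decided from moments.

\begin{theorem}\label{t3}
Let $\hat v=\lambda_2-(1-1/l_2)\,\beta_j\,(\lambda_2-2\mu_j)^+$. The polling system is stable if \eqref{q2} holds and
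\begin{equation}\label{new}
\rho_0+a_i\bar\zeta+\delta\min(a_i,\hat v)<1 .
\end{equation}
\end{theorem}

\begin{theorem}\label{t4}
Fix limits and means that satisfy \eqref{q2} and \eqref{nec}.
\begin{enumerate}
\item[(i)] There is a stable system with these parameters.
\item[(ii)] Suppose also that
\begin{equation}\label{bad}
\beta_2+a_j(\bar\zeta+s_1+s_3)+\delta\min(a_j,\lambda_2)>1 .
\end{equation}
Then there are a stable and an unstable system with these parameters that differ only in the law of $\tau_2$, and the two laws have the same finite moments of all orders.
\end{enumerate}
\end{theorem}

If $a_1=a_3$, then \eqref{bad} says that \eqref{suff} is strictly reversed. Examples \ref{e1} and \ref{e2} show that Theorems \ref{t3} and \ref{t4}(ii) each apply on a non-empty open subset of the gap.

\section{The fluid model and stability criteria for saturated systems}\label{s3}

Fix $S\subset\{1,3\}$. Call an arrival of the server at queue 2 a \emph{poll}, and the period between consecutive polls a \emph{round}. A round that starts with a non-empty poll contains one visit to each of queues 1 and 3, and has mean switch-over time $\bar\zeta+\delta$. A round that starts with an empty poll contains two visits to each, and has mean switch-over time $2\bar\zeta$. We use the following notation.
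\begin{itemize}
\item $0=T_0\le T_1\le\cdots$ are the times of the polls.
\item $Y_n=(Q_k,R_k)_{k\notin S}$ is the state seen at poll $n$. This is a Markov chain. We write $P$ for its kernel and $|y|$ for the sum of the coordinates of $y$.
\item $V_n$ counts those of the first $n$ rounds that start with a non-empty poll, and $C_n=2n-V_n$ counts the visits to queue 1 (or 3) in the first $n$ rounds. For $T_n\le t<T_{n+1}$, put $V(t)=V_n$ and $C(t)=C_n$.
\item $A_k(t)$ and $D_k(t)$ count the arrivals and the service completions at queue $k$ by time $t$. The arrival streams with $k\in S$ are kept, although they do not affect the $S$-system.
\end{itemize}
The letter $B$ denotes finite constants that may change from line to line.

The mean length of a round lies between $\zeta$ and a constant. For $S=\emptyset$, the process $X$ starts afresh from $Y_n$ at poll $n$. Hence, by the usual Palm correspondence (Asmussen (2003), Chapter VII), $Y$ has a stationary distribution if $X$ does, and $X$ is positive Harris recurrent if $Y$ is.

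We may construct the system by giving each round its own independent copy of all the driving sequences. In the $n$th copy, let $\theta$ be the sum of the first $2l_k$ service times of each type $k$ and the first two switch-over times of each type. Let $\kappa_k=\min\{m:\tau_k(1)+\dots+\tau_k(m)>\theta\}$ and
\[
\eta_n=2+\theta+\sum_{k=1}^3\bigl(\kappa_k+\tau_k(1)+\dots+\tau_k(\kappa_k)\bigr).
\]
The $\eta_n$ are i.i.d. They bound $T_n-T_{n-1}$ and $C_n-C_{n-1}$. They also bound the number of arrivals in round $n$ plus the total length of the interarrival times started in it, so that $|Y_n|\le|Y_{n-1}|+\eta_n$. Let $p\in\{1,2\}$, and suppose that the driving variables have finite $p$th moments. Wald's identities give $\E\eta_1^p<\infty$ and
\begin{equation}\label{wald}
\Bigl\|\sum_{n'<n\le n''}\eta_n\Bigr\|_p\le B\,\|n''-n'\|_p
\quad\text{for stopping times } n'\le n''.
\end{equation}

The following lemma is proved in Section \ref{s6}.

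\begin{lemma}\label{petite}
For every $S$ and $K$, there are $n_1$ and a non-zero measure $\varphi$ such that $\sum_{n=1}^{n_1}P^n(y,\cdot)\ge\varphi$ whenever $|y|\le K$. In particular, bounded sets are petite.
\end{lemma}

Take $r\to\infty$ and initial states with $|y_r|\le r$. By the functional law of large numbers, the processes
\[
\frac1r\Bigl(\bigl(Q_k(rt)/l_k\bigr)_{k\notin S},\ \bigl(D_k(rt)/l_k\bigr)_{k\le3},\ C(rt),\ V(rt)\Bigr)
\]
are tight, and their weak limit points $(x,\bar D,\bar C,\bar V)$ have Lipschitz paths. These are the \emph{fluid limits} of the $S$-system. Write $d_k=\bar D_k'$, $c=\bar C'$ and $v=\bar V'$. Statements about derivatives are understood to hold for almost every $t$. The next lemma is a version of Lemma 1 of CFK.

\begin{lemma}\label{fluid}
Almost surely, a fluid limit satisfies $0\le x_k(t)\le1+a_kt$ for $k\notin S$, and for $t>1$,
\begin{align}
&x_k'=a_k-d_k,\quad k\notin S;\label{f1}\\
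&s_1d_1+s_2d_2+s_3d_3+\bar\zeta c+\delta v=1;\label{f2}\\
&0\le v\le c,\qquad 0\le d_k\le c,\quad k=1,2,3;\label{f3}\\
&d_k=c\quad\text{if $k\in S$ or $x_k>0$.}\label{f4}
\end{align}
\end{lemma}

\begin{proof}
The initial residual times expire by time $r$, so counting customers gives the bound on $x_k$ and \eqref{f1}. Equation \eqref{f2} accounts for the time of the server. A visit to queue $k$ serves at most $l_k$ customers, and exactly $l_k$ if the queue is long. While queue 2 is long, no cycle is reduced. This gives \eqref{f3} and \eqref{f4}.
\end{proof}

\begin{definition}
The $S$-system \emph{drains} if there is a constant $t_0>1$ such that every fluid limit a.s.\ satisfies $x_k(t)=0$ for all $k\notin S$ and $t\ge t_0$.
\end{definition}

We use the following facts from Meyn and Tweedie (1993), Theorems 11.3.4, 11.3.11, 17.1.7 and 17.4.2; for the last, see also Glynn and Meyn (1996). Let $\nu(A)=\min\{n\ge1:Y_n\in A\}$. Suppose that $Pf\le f-1+B\mathbf 1_D$, where $D$ is petite and $f\ge0$ is finite everywhere and bounded on $D$. (The chain is then irreducible, since it reaches $D$ from every state.) Then:
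\begin{itemize}
\item[(M1)] $Y$ is positive Harris recurrent, with stationary law $\pi$, and averages of bounded functions obey the strong law from every initial state.
\item[(M2)] If $\pi(A)>0$, then $\E_y\nu(A)\le f(y)+B_A$ for some constant $B_A$.
\item[(M3)] If $g$ is bounded and $\pi(g)=0$, then $h-Ph=g$ has a solution with $|h|\le B(1+f)$.
\end{itemize}

\begin{lemma}\label{erg}
Suppose that the $S$-system drains.
\begin{enumerate}
\item[(i)] Let the driving variables have finite $p$th moments, $p\in\{1,2\}$. There is $b$ such that, for every large $K$ and every initial state $y$, the stopping times
\begin{equation}\label{stages}
n_0=0,\qquad n_{\alpha+1}=n_\alpha+\lceil b|Y_{n_\alpha}|\rceil\,\mathbf 1\{|Y_{n_\alpha}|>K\}
\end{equation}
satisfy $\|n_{\alpha+1}-n_\alpha\|_p\le(b+1)2^{-\alpha}|y|$. In particular, the mean number $f(y)$ of rounds needed to enter $\{|y|\le K\}$ is at most $B|y|$.
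\item[(ii)] The chain $Y$ is positive Harris recurrent. The limits $c(S)=\lim C_n/T_n$ and $v(S)=\lim V_n/T_n$ exist a.s.\ and are constants independent of the initial state. They satisfy
\begin{equation}\label{balance}
\sum_{k\notin S}\beta_k+c(S)\Bigl(\bar\zeta+\sum_{k\in S}s_k\Bigr)+\delta v(S)=1,
\end{equation}
and $c(S)>a_k$ for $k\in\{1,3\}\setminus S$.
\item[(iii)] Let $Z_n=c(S)T_n-C_n$. There are numbers $\varepsilon_n\to0$ such that, for all $y$,
\[
\E_y\max_{m\le n}|Z_m|\le B(1+|y|)+n\varepsilon_n .
\]
\item[(iv)] There is a function $h$ with $|h(y)|\le B(1+|y|)$ such that $Z_n+h(Y_n)$ is a martingale.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We argue as in Dai and Meyn (1995). Take $b>t_0/\zeta$ and $n=\lceil b|y|\rceil$, and let $|y|\to\infty$. With probability tending to one, $T_n/|y|\in[t_0,b\E\eta_1+1]$. On this interval the scaled queue lengths tend to zero uniformly in probability. So do the scaled residual times, since the maximum of $O(r)$ integrable i.i.d.\ variables is $o(r)$. Thus $|Y_n|/|y|\to0$ in probability. The $p$th powers are uniformly integrable, because $|Y_n|\le|y|+\eta_1+\dots+\eta_n$. Hence $\bigl\||Y_n|\bigr\|_p\le|y|/2$ for $|y|>K$, if $K\ge1$ is large. Iteration with the strong Markov property gives (i).

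(ii) By (i) and Lemma \ref{petite}, (M1)--(M3) apply with this $f$. The increments of $T_n$ are dominated by the $\eta_n$. Truncating them and applying the strong law for bounded martingale differences, we obtain $T_n/n\to\E_\pi T_1>0$ a.s. Also $V_n/n\to\pi(Q_2>0)$. So the limits exist, and
\[
v(S)=\pi(Q_2>0)\big/\E_\pi T_1 .
\]
A fluid limit with a fixed initial state has $c=c(S)$ and $v=v(S)$, and $d_k=a_k$ for $k\notin S$ and $t>t_0$. Now \eqref{balance} follows from \eqref{f2} and \eqref{f4}.

Let $k\in\{1,3\}\setminus S$. From any state, a sufficiently long interarrival time of type $k$ leads with positive probability to a round without service at queue $k$. Such rounds therefore have positive probability under $\pi$, and positive long-run frequency. Hence $a_k=d_k<c(S)$, as in Lemma 4 of CFK.

(iii) Let $u_n(y)$ be the left-hand side. By (ii) and uniform integrability, $u_n(y)/n\to0$ for each $y$. By Egorov's theorem, the convergence is uniform on a set $A$ with $\pi(A)>0$. By \eqref{wald}, $u_n(y)\le B\E_y\nu(A)+\sup_Au_n$. Now use (M2) and (i).

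(iv) Apply (M3) to $g(y)=\E_yZ_1$, which is bounded and has $\pi(g)=0$.
\end{proof}

The next lemma supplies the information that is missing from \eqref{f1}--\eqref{f4}.

\begin{lemma}\label{avg}
Let $S\subset S'\subset\{1,3\}$, and suppose that the $S'$-system drains. Almost surely, a fluid limit of the $S$-system has $c=c(S')$ on every open interval in $(1,\infty)$ on which $x_k>0$ for $k\in S'\setminus S$ and $x_k=0$ for $k\notin S'$.
\end{lemma}

\begin{proof}
Fix rational numbers $1<t<u$. At the first poll after time $rt$, start an $S'$-system from the current values $y_r'$ of the coordinates $k\notin S'$, and drive it by the same random variables. Let $r\Delta_r$ be the increment of its counter $C$ up to time $ru$. Along a subsequence, the scaled processes converge jointly with $(\Delta_r,|y_r'|/r)\Rightarrow(\Delta,z)$.

The new system makes $O(r)$ rounds by time $ru$, the longest of which lasts $o(r)$. The strong Markov property and Lemma \ref{erg}(iii) therefore give $\Delta=c(S')(u-t)$ a.s.\ on $\{z=0\}$.

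Consider the event that the stated conditions on the $x_k$ hold throughout $[t,u]$. On it $z=0$, because the residual interarrival times are $o(r)$. Also $\Delta=\bar C(u)-\bar C(t)$, because the two systems coincide until a queue in $S'\setminus S$ empties. There are only countably many pairs $t,u$, so the lemma follows.
\end{proof}

\section{Proof of Theorems \ref{t1} and \ref{t2}}\label{s4}

If $k\in H$ and the $S_k$-system drains, then \eqref{rhok} and \eqref{balance} give
\begin{equation}\label{sign}
1-\rho_k=\bigl(c(S_k)-a_k\bigr)\Bigl(\bar\zeta+\sum_{m\in S_k}s_m\Bigr).
\end{equation}
Theorem \ref{t1} follows from Lemma \ref{erg}(ii) and the next proposition.

\begin{proposition}\label{p1}
If $k\in H$ and all members of the list before $\rho_k$ are less than 1, then the $S_k$-system drains. If $\rho<1$, then the original system drains.
\end{proposition}

In Theorem \ref{t2} we may assume \eqref{q2}, since CFK proved that it is necessary. Then $\rho=\rho_k\ge1$ for some $k\in H$, and the $S$-system with $S=S_k$ drains. In this system, define
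\[
U_m(n)=U_m(0)+\frac{A_m(T_n)}{l_m}-C_n\quad(m\in S),\qquad
\chi=\min\Bigl\{n:\min_{m\in S}U_m(n)<2\Bigr\}.
\]
A round serves at most $2l_m$ customers of queue $m$. So if $Q_m(0)=l_mU_m(0)$, the original system coincides with the $S$-system up to poll $\chi$, and until then its queue $m$ has length $l_mU_m(n)$ at poll $n$.

\begin{proposition}\label{p2}
In this setting, if $\rho>1$, then from some initial state of the original system, $Q_k(t)\to\infty$ with positive probability.
\end{proposition}

\begin{proposition}\label{p3}
In this setting, let $\rho=1$ and let all driving variables have finite second moments. For every $K$ there is $q$ such that $\E\chi=\infty$ whenever $|Y_0|\le K$, and $R_m(0)\le K$ and $U_m(0)\ge q$ for all $m\in S$.
\end{proposition}

We prove the three propositions and then deduce Theorem \ref{t2}.

\begin{proof}[Proof of Proposition \ref{p1}]
We have $\rho_2<1$. Consider a fluid limit of the $S$-system, for any $S\subset H$. Say that a function \emph{dies out} if it vanishes after a non-random time that is the same for all fluid limits. Since $x_k(t)\le1+a_kt$, the function $x_k$ dies out if, after such a time, its derivative is at most a fixed negative constant wherever $x_k>0$.

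\step{Step 1. Each $x_k$ with $k\notin H$ dies out. In particular, the $H$-system drains.}
This step follows CFK. Treat these queues in increasing order of $a_k$. Let $k$ be the next one, and let $J$ be the set of those already treated. After they have died out, \eqref{f1}--\eqref{f3} give
\[
1\le\sum_{m\in J}\beta_m+c\Bigl(\zeta+\sum_{m\notin J}s_m\Bigr).
\]
If $c$ is replaced by $a_k$, the right-hand side is at most $\rho_2$, because $a_k\le a_2$ and $a_k\le a_m$ for $m\notin J$. Hence, wherever $x_k>0$,
\[
x_k'=a_k-c\le-\frac{1-\rho_2}{\zeta+s_1+s_2+s_3}.
\]
This completes the proof if $H=\emptyset$. From now on we consider only times after these queues have died out.

\step{Step 2. If $a_2<a_j<a_i$, $\rho_j<1$ and $S\subset\{i\}$, then $x_j$ dies out. In particular, the $\{i\}$-system drains.}
Here $S_j=H$, and $c(H)>a_j$ by \eqref{sign}. Suppose that $x_j(t)>0$. If $i\in S$ or $x_i(t)>0$, then $c=c(H)$ by Lemma \ref{avg}. If $x_i(t)=0$, then $x_i'(t)=0$, and so $c\ge d_i=a_i$. In both cases $x_j'\le a_j-\min(c(H),a_i)<0$.

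\step{Step 3. If $a_i>\max(a_2,a_j)$ and $\rho<1$, then the original system drains.}
By Steps 1 and 2, the $\{i\}$-system drains, and $x_2$ and $x_j$ die out in the original system. Afterwards, Lemma \ref{avg} and \eqref{sign} give $x_i'=a_i-c(\{i\})<0$ wherever $x_i>0$.

\step{Step 4. If $a_1=a_3=a>a_2$ and $\rho<1$, then the original system drains.}
Now $S_1=S_3=H$ and $c(H)>a$. By Lemma \ref{avg}, both the $\{1\}$-system and the $\{3\}$-system drain. Lemma \ref{erg}(ii) then gives $c(\{1\})>a$ and $c(\{3\})>a$.

In the original system, $\min(x_1,x_3)$ has derivative $a-c(H)$ wherever it is positive, so it dies out. After that, if $x_k(t)>0$ for some $k\in\{1,3\}$, the other coordinate vanishes near $t$. By Lemma \ref{avg}, $(x_1+x_3)'=a-c(\{k\})<0$ there. Hence $x_1+x_3$ dies out.
\end{proof}

\begin{proof}[Proof of Proposition \ref{p2}]
Fix $Y_0$ and the $R_m(0)$. By \eqref{sign}, $U_m(n)/T_n\to a_m-c(S)>0$ a.s.\ for every $m\in S$. So $\inf_n(U_m(n)-U_m(0))$ is a.s.\ finite, and it does not depend on the values $U_m(0)$. If these values are large, then $\Prob(\chi=\infty)>0$. On that event $Q_k(t)\to\infty$.
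\end{proof}

\begin{proof}[Proof of Proposition \ref{p3}]
By \eqref{sign}, $c(S)=a_k$. We may increase $K$ so that $K\ge1$ and Lemma \ref{erg}(i) holds with $p=2$. Since $\chi$ is non-decreasing in each $U_m(0)$, we may take $U_m(0)=q\ge2$ for all $m\in S$. Constants below may depend on $K$, but not on $q$ or on the initial state.

We group the rounds into \emph{blocks}. Let $n_0$ be the first $n$ for which the sum of $\xi_1(1)+\xi_2(1)+\xi_3(1)$ over the first $n$ copies exceeds $K$. This variable has finite moments of all orders. The first block ends at the first poll $n\ge n_0$ with $|Y_n|\le K$. Later blocks are defined in the same way, so each lasts longer than $K$. Let $\Xi_\ell$ be the sum of the $\eta_n$ over block $\ell$.

\step{Step 1. The variables $\Xi_1^2$ are uniformly integrable over $|Y_0|\le K$.}
Run the recursion \eqref{stages} from the present $n_0$. The block ends by poll $n_\infty=\lim n_\alpha$. By Lemma \ref{erg}(i) and \eqref{wald}, $\|n_\infty-n_\alpha\|_2\le B2^{-\alpha}$. Moreover $n_\alpha\le\bar n_\alpha$, where
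\[
\bar n_0=n_0,\qquad
\bar n_{\alpha+1}=\bar n_\alpha+\Bigl\lceil b\Bigl(K+\sum_{n\le\bar n_\alpha}\eta_n\Bigr)\Bigr\rceil .
\]
By \eqref{wald}, the sum $\sum_{n\le\bar n_\alpha}\eta_n$ is square integrable. It does not depend on $Y_0$, and $\Xi_1$ exceeds it by at most a variable of $L^2$ norm $B2^{-\alpha}$. Since $\alpha$ is arbitrary, Step 1 follows.

\medskip
Write $[\ell]$ for evaluation at the end of block $\ell$. For $m\in S$, put
\[
\mathcal N[\ell]=Z[\ell]+h(Y[\ell])-h(Y_0),\qquad
\mathcal M_m[\ell]=\frac{A_m[\ell]}{l_m}-a_m\bigl(T[\ell]+R_m[\ell]-R_m(0)\bigr).
\]
Thus $l_m\mathcal M_m$ is the sum of $1-\lambda_m\tau$ over the interarrival times $\tau$ of type $m$ started so far. The increments of $\mathcal N$ and $\mathcal M_m$ are at most $B\Xi_\ell$ in absolute value. By Lemma \ref{erg}(iv) and optional stopping, with domination by $B\Xi_\ell$ within a block, $\mathcal N$ is a martingale.

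Condition on the past and on all driving variables other than the future interarrival times of type $m$. This fixes the duration of the next block. By Wald's identities, the next increment of $\mathcal M_m$ then has mean zero, and its variance is $a_m^2\operatorname{Var}\tau_m$ times the mean increment of $A_m$. Hence $\mathcal N$ and the $\mathcal M_m$ are pairwise orthogonal martingales. By Step 1, the conditional variances of their increments are bounded.

\step{Step 2. If $S=\{1,3\}$, the conditional variances of the increments of $\mathcal N$ are at least some $\gamma>0$.}
It suffices to consider the first block. It contains an arrival at queue 2. Condition on the interarrival time after the first such arrival being $g$, and let $n'$ be the first poll with $T_{n'}\ge g-K$. The block cannot end before poll $n'$, since $R_2>K$ between that arrival and time $g-K$.

All but at most $K+1$ of the first $n'$ rounds start with an empty poll, and such rounds have mean length $2(\bar\zeta+s_1+s_3)$. So, as $g\to\infty$,
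\[
Z_{n'}/g\to c(S)-(\bar\zeta+s_1+s_3)^{-1},\qquad |Y_{n'}|/g\to0
\]
in probability, uniformly over $|Y_0|\le K$. The first limit is negative by \eqref{balance}. By Lemma \ref{erg}(i) and \eqref{wald}, the rest of the block changes $Z$ by $o(g)$ in probability. Since $h$ is bounded on $\{|y|\le K\}$, there is $g_0$ such that
\[
\Prob(\mathcal N[1]\le-1)\ge\tfrac12\Prob(\tau_2>g_0)=:\gamma>0 .
\]

\medskip
Let $N$ be the number of the block that contains round $\chi$. It is a stopping time, and $1\le N\le\chi$. Suppose that $\E N<\infty$; we shall show that $q$ is then bounded. Call a random variable \emph{negligible} if, for every $\varepsilon>0$, its second moment is at most $\varepsilon\E N+B_\varepsilon$. Put
\[
W_m=q+\mathcal M_m[N]+\mathcal N[N]+(a_m-a_k)T[N],\qquad m\in S .
\]

\step{Step 3. The variable $\min_{m\in S}W_m$ is negligible. If $a_1\ne a_3$, so is $W_k$.}
Let $\Xi^*=\max_{\ell\le N}\Xi_\ell$. For every $z>0$,
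\[
\E(\Xi^*)^2\le z^2+\E\sum_{\ell\le N}\Xi_\ell^2\,\mathbf 1\{\Xi_\ell>z\},
\]
so $\Xi^*$ is negligible by Step 1. From the definitions,
\[
U_m[N]-W_m=a_m\bigl(R_m[N]-R_m(0)\bigr)-h(Y[N])+h(Y_0),
\]
which is at most $B\Xi^*$ in absolute value. The minimum of the $U_m$ crosses the level 2 during block $N$, so $|\min_mU_m[N]|\le2+\Xi^*$. This proves the first claim, and also the second if $S=\{k\}$.

In the remaining case, $S=\{1,3\}$, $k=j$ and $a_j<a_i$. Then $W_j=\min_mW_m+(W_j-W_i)^+$. Since $T[N]\ge N$,
\[
W_j-W_i\le(\mathcal M_j-\mathcal M_i)[N]-(a_i-a_j)N .
\]
By Step 1, we can truncate and centre the increments to write $\mathcal M_j-\mathcal M_i=\mathcal M'+\mathcal M''$. Here $\mathcal M'$ is a martingale with bounded increments, and $\mathcal M''$ is a martingale whose increments have conditional variance at most $\varepsilon$. Then $\E\mathcal M''[N]^2\le\varepsilon\E N$. By the Azuma--Hoeffding inequality, $\sup_\ell(\mathcal M'[\ell]-(a_i-a_j)\ell)$ has second moment at most $B_\varepsilon$. So $(W_j-W_i)^+$ is negligible.

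\step{Step 4. The number $q$ is bounded.}
Optional stopping applies, since $\E N<\infty$ and the conditional variances are bounded.

Suppose first that $a_1\ne a_3$. From $\E\mathcal M_k[N]=0$ we get $\E A_k[N]\ge\lambda_k(\E N-K)$. With $\gamma'=\lambda_ka_k^2\operatorname{Var}\tau_k>0$, orthogonality gives
\[
\E W_k^2\ge q^2+\E\mathcal M_k[N]^2\ge q^2+\gamma'(\E N-K).
\]
Step 3 with $\varepsilon=\gamma'$ yields $q^2\le B_\varepsilon+\gamma'K$.

Now let $a_1=a_3$, so that $S=\{1,3\}$. We use the product of the two coordinates, a device known for exit times from a quadrant; cf.\ Klein Haneveld and Pittenger (1990). Orthogonality and Step 2 give
\[
\E W_1W_3=q^2+\E\mathcal N[N]^2\ge\gamma(q^2+\E N),\qquad
\E W_m^2\le B(q^2+\E N).
\]
Also $W_1W_3\le|\min(W_1,W_3)|\,(|W_1|+|W_3|)$. By Step 3 and the Cauchy--Schwarz inequality,
\[
\gamma^2(q^2+\E N)\le4B(\varepsilon\E N+B_\varepsilon).
\]
The choice $\varepsilon=\gamma^2/(4B)$ again bounds $q$.

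For every larger $q$, we conclude that $\E\chi\ge\E N=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
A Harris recurrent process a.s.\ visits some bounded set at arbitrarily large times. So Proposition \ref{p2} settles the case $\rho>1$.

Let $\rho=1$ and assume \eqref{extra}. Now let $Y$ be the chain of the original system. Let $A$ be the set of states with all queues empty, and let $F=\{y:\E_y\nu(A)=\infty\}$. Since $\nu(A)\ge\chi$, the set $F$ contains the states described in Proposition \ref{p3}.

We claim that $F$ can be reached from every state. Put $t_1=1+\max_{m\in S}R_m(0)$, and consider the first poll after $t_1$. Its number, its time, and the sum of its coordinates outside $S$ are bounded by a finite random variable that does not involve the streams in $S$. To see this, bound the number of rounds through the switch-over times, and use the $\eta_n$ with the terms for $S$ removed. Choose $K\ge1$ such that this variable is at most $K$ with positive probability, and take $q$ from Proposition \ref{p3}.

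By \eqref{extra}, the following independent event also has positive probability: each stream $m\in S$ has at least $l_m(q+2K)$ arrivals by time $t_1$, and starts no interarrival time longer than 1 by time $K$. On the intersection of the two events, the state at the chosen poll has $Q_m\ge l_mq$ and $R_m\le1$ for $m\in S$. It therefore lies in $F$, which proves the claim.

Suppose that the system is stable, so that $Y$ has a stationary law $\pi$. Long interarrival times make $A$ reachable from every state, and hence $\pi(A)>0$. So the stationary chain passes from $A$ to $F$ with positive probability. By considering its last visit to $A$ on the way, we find $n\ge0$ such that
\[
\Prob_\pi\bigl(Y_0\in A,\ \nu(A)>n,\ Y_n\in F\bigr)>0 .
\]
Thus $\int_A\E_y\nu(A)\,\pi(dy)=\infty$. But Kac's formula bounds this integral by 1.
\end{proof}

\section{Discussion on moment conditions and proof of Theorems \ref{t3} and \ref{t4}}\label{s5}

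Call a customer of queue 2 a \emph{leader} if it is the first to arrive after a non-empty visit that left queue 2 empty. Let $G(t)$ be the number of leaders by time $t$. A non-empty visit either serves $l_2$ customers, or serves at least one and leaves the queue empty. Hence $l_2V(t)\le D_2(t)+(l_2-1)(G(t)+1)$. If the $S$-system drains, it follows that
\begin{equation}\label{lead}
v(S)\le a_2+\Bigl(1-\frac1{l_2}\Bigr)\liminf_{t\to\infty}\frac{G(t)}t\quad\text{a.s.}
\end{equation}

\subsection{A better condition in terms of means}

The idea is that many customers reach queue 2 during a long service at queue $j$, and few of them can be leaders.

\begin{proof}[Proof of Theorem \ref{t3}]
If $\hat v\ge\min(a_i,\lambda_2)$, then \eqref{new} is \eqref{suff}, and the result is that of CFK. Otherwise $l_2\ge2$, $\lambda_2>2\mu_j$ and
\[
a_i>\hat v=a_2+\Bigl(1-\frac1{l_2}\Bigr)\bigl(\lambda_2(1-\beta_j)+2\lambda_j\bigr)\ge\max(a_2,a_j).
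\]
So $i\in H$ and $S_i=\{i\}$, and \eqref{new} implies $\rho_0+a_j\zeta<1$. If $j\in H$, then \eqref{balance} and $v(H)\le c(H)$ give
\[
\beta_2+c(H)(\zeta+s_1+s_3)\ge1>\rho_0+a_j\zeta\ge\beta_2+a_j(\zeta+s_1+s_3),
\]
so that $\rho_j<1$ by \eqref{sign}. Thus the $\{i\}$-system drains whether or not $j\in H$. By Theorem \ref{t1}, it remains to prove that $v(\{i\})\le\hat v$.

Start stream 2 in equilibrium, independently of everything else. Feed the customers of queue $j$, with their service times, into an auxiliary queue that has a server of its own. Let $\mathcal O$ be the interior of the set of times at which that server is busy. This set is independent of stream 2 and has asymptotic density $\beta_j$. Hence the mean number of arrivals at queue 2 in $[0,t]\setminus\mathcal O$ is $\lambda_2(1-\beta_j)t+o(t)$.

Now cut the time axis at the moments when the polling server leaves queue $j$. Each resulting period contains at most one visit to queue 2, and so at most two leaders arrive in it. At every time in $\mathcal O$, queue $j$ of the polling system is non-empty. So a period that meets $\mathcal O$ contains a service at queue $j$. It follows that at most $2\lambda_jt+o(t)$ leaders arrive in $\mathcal O\cap[0,t]$.

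By Fatou's lemma, $\E\liminf G(t)/t\le\lambda_2(1-\beta_j)+2\lambda_j$. Taking expectations in \eqref{lead} gives $v(\{i\})\le\hat v$.
\end{proof}

\begin{example}\label{e1}
Let $(l_1,l_2,l_3)=(1,2,1)$, $\zeta=0.42$, $\zeta^*=0.02$ and
\[
(\lambda_1,\lambda_2,\lambda_3)=(1,\,1,\,0.05),\qquad(\mu_1,\mu_2,\mu_3)=(20,\,20,\,0.1).
\]
The left-hand sides of \eqref{q2}, \eqref{suff} and \eqref{nec} are $0.81$, $1.02$ and $0.92$, so this is an interior point of the gap. Here $\hat v=0.8$, and the left-hand side of \eqref{new} is $0.98$. Thus every system with these limits and with these or nearby means is stable. This disproves the first conjecture of CFK.
\end{example}

\subsection{Systems with the same moments}

\begin{proof}[Proof of Theorem \ref{t4}]
Take constant service and switch-over times, and Poisson inputs at queues 1 and 3. It remains to choose the law $F$ of $\tau_2$, with mean $1/\lambda_2$.

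\step{Step 1. A condition on $F$ that gives stability.}
Every leader, except possibly the first, ends an interarrival time longer than $1/\mu_2$. By \eqref{lead}, $v(S)\le a_2+\lambda_2F((1/\mu_2,\infty))$ whenever the $S$-system drains. So all members of the list are less than 1 if
\begin{equation}\label{Fst}
\rho_0+a_i\bar\zeta+\delta a_2+\delta\lambda_2F\bigl((1/\mu_2,\infty)\bigr)<1 .
\end{equation}
We have $1/\mu_2<1/\lambda_2$. By \eqref{nec}, inequality \eqref{Fst} holds for a two-point law $F_1$ with mean $1/\lambda_2$ that puts almost all its mass at $1/(2\mu_2)$. Mix $F_1$ with a small multiple of the exponential law of the same mean. The result is unbounded and spread out, and still satisfies \eqref{Fst}. This proves (i).

\step{Step 2. A condition on $F$ that gives instability.}
Assume \eqref{bad}. Then $a_j>a_2$, since otherwise the left-hand side of \eqref{bad} would be at most $\rho_2$. So $S_j=H=\{1,3\}$, and the $H$-system drains. In this system, the server is absent from queue 2 for time $L=\zeta+s_1+s_3$ after a non-empty visit, and for time $M=2(L-\delta)$ after an empty one. Let $e=(c(H)-v(H))/2$ be the rate of empty polls. Then \eqref{balance} reads
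\[
c(H)L=1-\beta_2+2\delta e .
\]
After an arrival at queue 2, at least $1/\mu_2+L$ time units pass before an empty poll. Until the next arrival, further empty polls are $M$ apart. So an interarrival time of length $x$ contains at most
\[
\psi(x)=\bigl\lceil(x-1/\mu_2-L)^+/M\bigr\rceil
\]
empty polls, and $e\le\lambda_2\int\psi\,dF$. By \eqref{sign} and Theorem \ref{t2}, the system is unstable if
\begin{equation}\label{Fun}
1-\beta_2+2\delta\lambda_2\int\psi\,dF<a_jL .
\end{equation}

If $1/\lambda_2\le1/\mu_2+L$, let $F_0$ be the unit mass at $1/\lambda_2$. The left-hand side of \eqref{Fun} then equals $1-\beta_2$. Otherwise, let $F_0$ have mean $1/\lambda_2$ and be carried by at most two of the points $1/\mu_2+L+nM$, $n\ge0$. The left-hand side then equals
\[
1-\beta_2+\frac{\delta(1-\beta_2-\lambda_2L)}{L-\delta}
=\frac{L(1-\beta_2-\delta\lambda_2)}{L-\delta}.
\]
Condition \eqref{bad} says that $1-\beta_2<a_j(L-\delta)+\delta\min(a_j,\lambda_2)$. So $F_0$ satisfies \eqref{Fun} in both cases.

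\step{Step 3. Matching the moments.}
Inequalities \eqref{Fst} and \eqref{Fun} survive perturbations of $F$ that are small in the norm $\|\omega\|=\int(1+x)\,|\omega|(dx)$. Boas (1939) showed that every real sequence is the moment sequence of a signed measure on the half-line. We need such a measure with small norm, and construct it directly.

Fix $\varepsilon>0$. For $n\ge2$, let $\omega_n$ have mass
\[
\frac{z_n(-1)^{n-m}}{n!\,h_n^n}\binom nm\quad\text{at the point }(m+1)h_n,\qquad m=0,\dots,n .
\]
Its moments of order less than $n$ vanish, and its $n$th moment is $z_n$. Proceeding by induction, choose $z_n$ so that $\omega_2+\dots+\omega_n$ has the same $n$th moment as $F_0-F_1$. Then take $h_n$ so large that $\int(1+x)^{n-1}|\omega_n|(dx)\le\varepsilon2^{-n}$. The sum $\omega=\sum_n\omega_n$ has finite absolute moments and $\|\omega\|\le\varepsilon$. All its moments, including those of orders 0 and 1, equal those of $F_0-F_1$.

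Thus the positive measures $F_0+\omega^-$ and $F_1+\omega^+$ have the same moments. Multiply both by $1-\gamma$, where $\gamma>0$ is small and $\varepsilon$ is much smaller. Their common mass is then less than 1, and their common first moment is less than $1/\lambda_2$. Add to both the same multiple of an exponential law, chosen to restore mass 1 and mean $1/\lambda_2$.

The two resulting laws are unbounded and spread out, and they have the same finite moments of all orders. They lie within $O(\gamma)$ of $F_0$ and $F_1$. For small $\gamma$, they satisfy \eqref{Fun} and \eqref{Fst}, respectively.
\end{proof}

\begin{example}\label{e2}
Keep the limits and switch-over means of Example \ref{e1}, and take $\lambda_k=1$ and $\mu_k=5$ for all $k$. The left-hand sides of \eqref{q2}--\eqref{nec} are unchanged, and that of \eqref{bad} is $1.02$. So at this and all nearby points, the moments of all orders do not determine stability.
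\end{example}

\subsection{An explicit criterion and remaining questions}

\begin{example}\label{e3}
Let $l_2=2$ and $a_1=a_3=a>a_2$. Let stream 2 be Poisson, and assume \eqref{q2} and \eqref{extra}. In the $\{1,3\}$-system, let $\mathsf B(z)$ be the generating function of the number of arrivals at queue 2 during one of its services. Let $\mathsf L(z)$ and $\mathsf M(z)$ be the corresponding functions for the absence of the server after a non-empty and an empty visit. Each is a product of Laplace transforms of driving variables, evaluated at $\lambda_2(1-z)$.

Let $p_0$ and $p_1$ be the stationary probabilities that a visit to queue 2 serves no customer and exactly one customer. With $\vartheta=\mathsf B(z)/z$, the stationary generating function $\Pi$ of $Q_2$ at polls satisfies
\[
\Pi=p_0\mathsf M+\mathsf L\bigl[p_1+\vartheta\bigl(\vartheta(\Pi-p_0)-p_1\bigr)\bigr].
\]
By continuity, $z+\mathsf B(z)\sqrt{\mathsf L(z)}$ has a zero $z_0\in(-1,0)$. At this point $\Pi$ cancels, and we obtain
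\[
\frac{p_1}{p_0}=\kappa:=\frac{1-\mathsf M(z_0)}{\mathsf L(z_0)+\sqrt{\mathsf L(z_0)}} .
\]
Counting services gives $2v(H)-\lambda_2=\kappa(c(H)-v(H))/2$. We substitute this into \eqref{balance} and use \eqref{sign} and Corollary \ref{c1}. The system is stable if and only if
\[
\rho_0+a\bar\zeta+\delta\,\frac{2\lambda_2+\kappa a}{4+\kappa}<1 .
\]
\end{example}

Some questions remain open. We have not decided the case $\rho=1$ without \eqref{extra}, apart from the case $\rho_2=1$ covered by CFK. For $\rho>1$, Proposition \ref{p2} gives growth of a queue with positive probability, rather than almost surely. Also, when $a_1\ne a_3$, Theorems \ref{t3} and \ref{t4} do not identify the full set of means for which every system is stable.

\section{Petite sets and proof of Lemma \ref{petite}}\label{s6}

Condition each service and switch-over distribution on a bounded set of positive probability. For one of $\xi_1,\xi_2,\xi_3$, choose this set away from zero. A round uses a bounded number of these variables, so $P$ dominates a positive multiple of the new kernel. We may therefore assume that every round lasts between $1/b$ and $b$, for some constant $b$. In this section, the variables of each type are drawn from a single sequence, as in Section \ref{s2}.

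We first treat the \emph{one-stream chain} $(Q_2,R_2)$, in which the queues in $\{1,3\}\setminus S$ are permanently empty.

\step{Step 1. Let $\varepsilon>0$ and $|y|\le K$. In the one-stream system, some new customer arrives within a bounded time and waits at most $\varepsilon$, with probability bounded away from zero. Both bounds are uniform in $y$.}

The support of $\tau_2$ is uncountable. So there are compact intervals $I,I'$ of positive probability, and $d>0$, such that $d\le u'-u\le\varepsilon$ for all $u\in I$ and $u'\in I'$. Fix $n>b/d$. Let $I''$ be a compact interval of positive probability lying to the right of $(K+n+2)b$. Take independent variables $u_1,\dots,u_n$, $u_1',\dots,u_n'$ and $g$, distributed as $\tau_2$ conditioned on $I$, $I'$ and $I''$, respectively.

In \emph{scenario} $m=0,\dots,n$, the interarrival times after the first arrival are
\[
u_1',\dots,u_m',\ u_{m+1},\dots,u_n,\ g .
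\]
All scenarios use the same service and switch-over times. The last of these $n+2$ customers finds queue 2 empty, and so waits at most $b$.

Passing from scenario $m$ to scenario $m+1$ delays each arrival by an amount in $[0,\varepsilon]$, and the last by at least $d$. Suppose that all $n+2$ customers wait longer than $\varepsilon$ in scenario $m$. After the delay, each is still present when its service is due to start, and a queue that was found empty is still found empty. So their services start at the same times in scenario $m+1$. If this held for every $m<n$, the last customer would wait at most $b-nd<0$ in scenario $n$, which is impossible.

Hence there is a scenario in which, with probability at least $1/n$, some customer waits at most $\varepsilon$. Each scenario is the true system conditioned on an event whose probability is positive and independent of $y$. This proves Step 1.

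\step{Step 2. The lemma holds for the one-stream chain.}

Put the time origin at the start of service of a customer who has waited $w$. That waiting time is not affected by later arrivals. These occur at times $t_1-w,t_2-w,\dots$, where $t_1,t_2,\dots$ are the partial sums of fresh interarrival times. The service time of this customer and all later service and switch-over times are fresh as well.

First let $w=0$. Let $\Gamma_1$ be the event that $t_1$ exceeds the service time of this customer. On $\Gamma_1$ the visit ends with this customer, whatever its position in the visit. Since $\tau_2$ is spread out, there are $m$ and an event $\Gamma_2$ of positive probability, determined by $t_m-t_1$, on which $t_m-t_1$ has a density. Choose $n$ such that
\[
\Gamma=\Gamma_1\cap\Gamma_2\cap\{\text{the $n$th subsequent poll occurs after }t_m\}
\]
has positive probability. Let $(Q,R)$ be the state at that poll. On $\Gamma$ we have $R=t_{m'}-T$, where $m'>m$ and $T$ is a finite sum of service and switch-over times. There are countably many such expressions, and each has a density on $\Gamma_2$. So the measure $\varphi_0=\Prob((Q,R)\in\cdot\,;\Gamma)$ is absolutely continuous in its second coordinate.

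For almost every outcome in $\Gamma$, advancing the arrivals by a sufficiently small $w$ changes none of the finitely many decisions up to that poll. Here we use the convention that a simultaneous arrival counts as present. The state at the poll becomes $(Q,R-w)$. Translation is continuous in $L^1$. So, if $\varphi_0(A)>0$, there is $\varepsilon>0$ such that this state lies in $A$ with probability at least $\varphi_0(A)/2$, for all $w\le\varepsilon$ and all positions in the visit.

Apply this to the first new customer who waits at most $\varepsilon$. By Step 1, $A$ is reached from $\{|y|\le K\}$ within a bounded number of rounds, with probability bounded away from zero. In particular, the chain is $\varphi_0$-irreducible. Its state space is therefore a countable union of small sets (Meyn and Tweedie (1993), Proposition 5.2.4). These are sets on which some power of the kernel dominates a fixed non-zero measure. Taking a small set $A$ with $\varphi_0(A)>0$ proves Step 2.

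\step{Step 3. The lemma holds in general.}

Let $n_1$ and $\varphi_1$ be given by Step 2 for the one-stream states $(0,r)$ with $r\le b$. Let $|y|\le K$, and put $D=2K+4+(n_1+1)b$. We impose the following requirements on the interarrival times after the first arrival in each stream. All the unit intervals are chosen to have positive probability.
\begin{itemize}
\item Each stream $k\in\{1,3\}\setminus S$ first has an interarrival time in $[g_k,g_k+1]$, where $g_k>K+(K+2)b$. Next comes a \emph{group} of $m_k$ interarrival times whose sum lies in an interval $J_k$ of length $D$. Last comes an interarrival time in $[g_k',g_k'+1]$.
\item Stream 2 has an interarrival time in $[g_2,g_2+1]$.
\end{itemize}
We choose $m_k$ and $J_k$ so that the law of the sum dominates a positive multiple of Lebesgue measure on $J_k$. This is possible because some convolution power of a spread-out law has a uniform component, and higher powers have such components on arbitrarily long intervals.

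The customers who arrive before the last prescribed interarrival time of their stream has run out are all served within a non-random number $n_2$ of rounds, together with the initial customers. This number does not depend on $g_2$ or the $g_k'$. Choose $g_2>(n_2+2)b$, and then $g_k'>K+g_2+1+n_1b$. The probability that all the requirements hold is positive and independent of $y$. We condition on them.

Let $n'$ be the first poll with $n'\ge n_2$ and $R_2\le b$. At this poll all unsaturated queues are empty, and $g_2-b\le T_{n'}\le g_2+K+1$. In particular, $n'$ is bounded. From poll $n_2$ to poll $n'+n_1$, the system evolves as the one-stream system.

This evolution does not depend on the values in the groups. Indeed, the initial customers of queue 2 and its first new customer are served by time $K+(K+2)b$, before the groups begin. This fixes the number of non-empty polls in the first $n_2$ rounds. The numbers of service and switch-over times of each type used in those rounds are then fixed too, and so is $T_{n_2}$.

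For $n'\le n\le n'+n_1$ and $k\in\{1,3\}\setminus S$, the residual time $R_k(T_n)$ is thus the sum of the group of type $k$ plus a variable independent of the groups. That variable lies in a non-random interval of length $D-1$, which does not depend on $y$. Hence, given everything except the groups, the $R_k(T_n)$ are independent. The law of each dominates a fixed positive multiple of Lebesgue measure on a fixed unit interval $J_k'$.

Let $\varphi_k'$ be Lebesgue measure on $\{0\}\times J_k'$. Summing over $n=n'+1,\dots,n'+n_1$, we find $n_3$ and $\varepsilon_0>0$ such that
\[
\sum_{n=1}^{n_3}P^n(y,\cdot)\ \ge\ \varepsilon_0\,\varphi_1\otimes\bigotimes_{k\in\{1,3\}\setminus S}\varphi_k',
\qquad |y|\le K .
\]
This proves Lemma \ref{petite}. \qed

\end{document}
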